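# A subexponential evaluation bound for smooth nonlinear complementarity problems with a P₀ function

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that a regularized complementarity problem with a Lipschitz $P_0$ function on a cube in $\mathbb R^n$ reduces, by a randomized algorithm, to problems on small boxes. Their expected number is $\exp(\tilde O(\sqrt n))$ when the Lipschitz constant, the inverse regularization parameter and the ratio of the box sizes are polynomial in $n$. Suppose in addition that the derivatives of each order $p\le n$ are bounded by $K^p$, with $K$ polynomial in $n$. Then the problem on the unit cube can be solved to inverse-polynomial residual with $\exp(\tilde O(n^{2/3}))$ function values in expectation. The same bound holds for approximating a point of polynomial norm, with inverse-polynomial smoothing parameter, on the smooth path of Wu and Zhao. Without the $P_0$ property, equally smooth problems on the cube require $2^{\Omega(n)}$ values. The bounds count evaluations, not arithmetic operations.

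## 1 Introduction

Given $F:\mathbb R^n\to\mathbb R^n$, the nonlinear complementarity problem NCP(F) asks for $x$ with

$$x\ge 0,\quad F(x)\ge 0,\quad x^TF(x)=0. \tag{1}$$

Its box constrained version, for a box $\Omega$ with projection $\Pi_\Omega$, is the equation

$$x-\Pi_\Omega(x-F(x))=0. \tag{2}$$

We call $F$ a $P_0$ function if any two distinct points $x,y$ of its domain have an index $i$ with $x_i\ne y_i$ and $(x_i-y_i)(F_i(x)-F_i(y))\ge0$.

This is the standard hypothesis for the global convergence of smoothing and regularization methods [1]–[4]. In particular, Wu and Zhao [1] construct a smooth path for every continuous $P_0$ function. They prove convergence of an inexact Newton method when $F$ is continuously differentiable and the solution set is nonempty and bounded. Such theorems do not bound the work done before fast local convergence begins.

Polynomial bounds are known for convex conic programs [5]. For linear problems, there are bounds polynomial in the handicap of the matrix [6]–[8], which may be exponentially large. For a general nonlinear $P_0$ function one can bisect recursively over the coordinates, as is done for contractions in [9, 10], but this takes exponentially many evaluations in $n$. Exponentially many are necessary for arbitrary Lipschitz maps [11, 12]. It is therefore natural to ask whether the $P_0$ property reduces the information needed to solve a high-dimensional problem. We know of no earlier bound of the form $2^{o(n)}$ for general smooth $P_0$ functions.

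We prove such a bound in two steps. First, we reduce the regularized problem to subexponentially many problems on small boxes (Theorem 3). This step needs only Lipschitz continuity.

Second, we solve the small problems by interpolation. Suppose that the derivatives of $F$ of orders $1$ and $p$ are bounded by $K$ and $K^p$, where $2\le p\le n$, and put $L=\log(nK/\varepsilon)$. Then (2) on the unit cube can be solved to residual $\varepsilon$ with

$$(nL)^{O\left(n\sqrt{L/p}+p\right)} \tag{3}$$

values of $F$ in expectation. For $L\le n$ and $p=\lceil n^{2/3}L^{1/3}\rceil$, this is $n^{O(n^{2/3}L^{1/3})}$. No monotonicity, sparsity or bound on inverse Jacobians is assumed. For (1), we obtain the corresponding bound for points of the path of [1], given a bound on their norm. We also show that the $P_0$ property cannot be dropped.

As with the theorem of Chen, Li and Yannakakis on contractions [13], (3) is a bound on evaluations. Our treatment of the interpolated problems may take exponential time.

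The randomized recursion follows the Random-Facet idea of Kalai [14] and Matoušek, Sharir and Welzl [15]. Its known analysis on cubes requires an acyclic orientation [16], and acyclicity fails already for $P$-matrices [17]. We replace it by an antisymmetry property of $n$ solution paths, and we exploit that property through the intermediate value theorem. Enlarging a subproblem one constraint at a time recalls the seesaw algorithm of Szabó and Welzl [18].

Throughout, $n\ge2$, $\|\cdot\|$ is the maximum norm, logarithms are to base 2, and $\tilde O$ hides powers of $\log n$. A box is a product $B=\prod_i[l_i,u_i]$ with $l_i\le u_i$. Its widths are $w_i=u_i-l_i$ and its midpoints are $c_i=(l_i+u_i)/2$. We fix a cube $\Omega$ of side $R\ge1$, and all boxes below lie in $\Omega$.

## 2 The smoothed problem and its properties

The smoothing function of [1] is

$$\phi(\mu,a,b)=a+b-\sqrt{[a-\mu^2(a-b)]^2+[b+\mu^2(a-b)]^2+\mu^2}.$$

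**Lemma 1.** *Let $0<\mu\le1/2$. Then*

(i) *$\partial_a\phi$ and $\partial_b\phi$ take values in $[\mu^2/2,\,2]$;*

(ii) *if $\phi(\mu,a,b)=0$, then $|\min\{a,b\}|\le\mu+\mu^2|a-b|$.*

*Proof.* Put $\bar a=a-\mu^2(a-b)$, $\bar b=b+\mu^2(a-b)$ and $S=(\bar a^2+\bar b^2+\mu^2)^{1/2}$, so that $\phi=\bar a+\bar b-S$. The numbers $1-\bar a/S$ and $1-\bar b/S$ lie in $(0,2)$, and their sum is at least $2-\sqrt2>1/2$. Each partial derivative is a convex combination of them with weights $\mu^2$ and $1-\mu^2$. This gives (i).

If $\phi=0$, then $\bar a+\bar b>0$ and $2\bar a\bar b=\mu^2$, so $0<\min\{\bar a,\bar b\}\le\mu$. Now use $|\bar a-a|=|\bar b-b|=\mu^2|a-b|$. ∎

Let $0<\theta\le1$, and let $g:\mathbb R^2\to\mathbb R$ be continuously differentiable with $\theta\le\partial_ag\le2$ and $0\le\partial_bg\le2$. We use two choices: $g=\phi(\mu,\cdot,\cdot)$ with $\theta=\mu^2/2$, and $g(a,b)=b+\theta a$.

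From now until Theorem 5, $F$ is a Lipschitz $P_0$ function on $\Omega$. Define

$$G_i(x)=g(x_i,F_i(x)),\qquad i=1,\dots,n. \tag{4}$$

Let $M\ge1$ be a Lipschitz constant of $G$, and put

$$\Gamma=(2M/\theta)^n.$$

For $x\ne y$, the index given by the $P_0$ property satisfies

$$x_i\ne y_i,\qquad (x_i-y_i)(G_i(x)-G_i(y))\ge\theta(x_i-y_i)^2. \tag{5}$$

The next lemma is a quantitative form of [1, Lemma 2].

**Lemma 2.** *For distinct $x,y\in\Omega$ there are an index $i$ and a sign $\sigma\in\{-1,1\}$ such that both $\sigma(x_i-y_i)$ and $\sigma(G_i(x)-G_i(y))$ are at least $\|x-y\|/\Gamma$.*

*Proof.* Put $d=\|x-y\|$ and $q=\theta/(2M)$. At most $n-1$ of the numbers $|x_j-y_j|$ are smaller than $d$. Hence, for some $r\in\{0,\dots,n-1\}$, none of them lies in $[q^{r+1}d,\,q^rd)$.

Let $z_j=x_j$ if $|x_j-y_j|\ge q^rd$, and $z_j=y_j$ otherwise. Then $z\in\Omega$, $z\ne y$ and $\|x-z\|\le q^{r+1}d$. Apply (5) to $z$ and $y$, and let $\sigma$ be the sign of $z_i-y_i$. We obtain $\sigma(x_i-y_i)\ge q^rd\ge q^nd$ and

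$$\sigma(G_i(x)-G_i(y))\ge\theta q^rd-Mq^{r+1}d=\tfrac12\theta q^rd\ge q^nd.$$

Since $q^n=1/\Gamma$, the lemma follows. ∎

For a box $B$ and $x\in\Omega$, let $r_B(x)=x-\Pi_B(x-G(x))$. Its $i$th component is the median

$$r_B(x)_i=\operatorname{mid}\{x_i-u_i,\;G_i(x),\;x_i-l_i\}. \tag{6}$$

The equation $r_B(x)=0$ is equivalent to the variational inequality

$$x\in B,\qquad G(x)^T(y-x)\ge0\quad\text{for all }y\in B. \tag{7}$$

**Lemma 3.** *For every box $B$, problem (7) has a unique solution $\operatorname{sol}(B)$. Moreover,*

(i) *$\|y-\operatorname{sol}(B)\|\le\Gamma\|r_B(y)\|$ for all $y\in\Omega$;*

(ii) *if corresponding endpoints of $B$ and $B'$ differ by at most $s$, then $\|\operatorname{sol}(B)-\operatorname{sol}(B')\|\le\Gamma s$;*

(iii) *if $C\subset B$ is a box containing $\operatorname{sol}(B)$, then $\operatorname{sol}(C)=\operatorname{sol}(B)$;*

(iv) *if a box $C$ is obtained from $B$ by adding inequalities that all hold strictly at $\operatorname{sol}(C)$, then $\operatorname{sol}(C)=\operatorname{sol}(B)$.*

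*Proof.* Existence follows from Brouwer's theorem. If all three arguments of a median increase by at least $t$, then so does the median. Thus Lemma 2 and (6) give

$$\|x-y\|\le\Gamma\|r_B(x)-r_B(y)\|\qquad(x,y\in\Omega).$$

This proves uniqueness and (i). In (ii), formula (6) gives $\|r_B(\operatorname{sol}(B'))\|\le s$, and (i) applies.

Statement (iii) is immediate from (7). In (iv), put $x=\operatorname{sol}(C)$. For every $y\in B$, the point $x+t(y-x)$ lies in $C$ for small $t>0$, so $G(x)^T(y-x)\ge0$. ∎

The exponential size of $\Gamma$ is unavoidable. Take $F_1=0$, $F_i=-x_{i-1}$ for $i>1$, and $G(x)=F(x)+\theta x$. The inverse of $G'$ then has an entry equal to $\theta^{-n}$. Our bounds will therefore depend on $\Gamma$ only through $\log\Gamma$.

We now attach a path to each coordinate $k$ of a box $B$:

$$B^k(s)=\{x\in B:|x_k-c_k|\le s\},\qquad x^k(s)=\operatorname{sol}(B^k(s)),\qquad 0\le s\le w_k/2. \tag{8}$$

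By Lemma 3, this path is continuous. It starts at the solution of a problem with one variable fixed, and it ends at $\operatorname{sol}(B)$.

**Definition 1.** *For $j\ne k$, write $k\to j$ if the function $s\mapsto x^k_j(s)-c_j$ takes both a positive and a negative value.*

**Theorem 1.** *The relations $k\to j$ and $j\to k$ cannot both hold.*

*Proof.* Suppose that they do. By continuity there are points $y=x^k(s)$ and $z=x^j(s')$ with $y_j=c_j$ and $z_k=c_k$. Both lie in the box $B^k(s)\cap B^j(s')$. By Lemma 3(iii), both solve the problem on this box, so $y=z$.

The $i$th component of (6) involves only the $i$th interval of the box. Since $y=\operatorname{sol}(B^k(s))$, we have $r_B(y)_i=0$ for $i\ne k$. Since $y=\operatorname{sol}(B^j(s'))$, we also have $r_B(y)_k=0$. Thus $y=\operatorname{sol}(B)$.

But $y_k=z_k=c_k$, so $\operatorname{sol}(B)\in B^k(0)$. By Lemma 3(iii) the path $x^k$ is constant, which contradicts $k\to j$. ∎

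**Corollary 1.** *Let $W$ be a set of indices and $\Delta$ a positive integer. Call $k\in W$ dominant if $k\to j$ for all but at most $\Delta-1$ indices $j\in W\setminus\{k\}$. Then fewer than $2\Delta$ indices are dominant.*

*Proof.* Suppose that $a\ge1$ indices are dominant. By Theorem 1, at least $a(a-1)/2$ ordered pairs of distinct dominant indices fail to satisfy the relation. Hence $a(a-1)/2\le a(\Delta-1)$, that is, $a\le2\Delta-1$. ∎

## 3 Algorithm

Fix $0<\rho<R$ and a positive integer $\Delta$, and put

$$\beta=\lceil\log(16\Gamma R/\rho)\rceil.$$

An *answer* for a box $B$ is a point $y\in B$ with

$$\|y-\operatorname{sol}(B)\|\le\rho/32. \tag{9}$$

A *local solver* is any procedure that returns an answer for each box whose widths are all at most $\rho$. We construct one in Section 4.

The following recursive algorithm computes an answer for an arbitrary box. Its random choices are independent.

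**Algorithm 3.1** (Solve($B$))

**Step 0** Let $W=\{i:w_i>\rho\}$ and $m=|W|$. If $m=0$, return the output of the local solver. If $m>4\Delta$, go to Step 2.

**Step 1** Choose any $k\in W$ and set $I=[l_k,u_k]$. Repeat the following. Let $t$ be the midpoint of $I$, and compute

$$y=\mathrm{Solve}(\{x\in B:|x_k-t|\le\rho/2\}).$$

If $|y_k-t|\le\rho/4$, return $y$. Otherwise replace $I$ by its upper half if $y_k>t$, and by its lower half if $y_k<t$.

**Step 2** Choose $k\in W$ uniformly at random, and compute $y^0=\mathrm{Solve}(B^k(0))$. With $\psi_{j\sigma}(x)=\sigma(x_j-c_j)/w_j$, set

$$E=\{(j,\sigma): j\in W\setminus\{k\},\ \sigma=\pm1,\ \psi_{j\sigma}(y^0)\le1/16\}.$$

**Step 3** If fewer than $\Delta$ distinct indices $j$ occur in $E$, go to Step 2. Otherwise define, for the current set $E$,

$$\psi(x)=\max_{(j,\sigma)\in E}\psi_{j\sigma}(x),\qquad C(s)=\{x\in B^k(s):\psi(x)\le1/4\}.$$

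Compute $y=\mathrm{Solve}(C(w_k/2))$. If $\psi(y)\le3/16$, return $y$.

**Step 4** Set $s_0=0$ and $s_1=w_k/2$. Repeat the following. Let $s=(s_0+s_1)/2$ and $y=\mathrm{Solve}(C(s))$.

- If $\psi(y)\le1/16$, set $s_0=s$.
- If $\psi(y)>3/16$, set $s_1=s$.
- Otherwise, delete from $E$ one pair with $\psi_{j\sigma}(y)=\psi(y)$, and go to Step 3.

**Remark:** The pairs in $E$ are artificial bounds that make the subproblems smaller. A bound that is active at the solution of a subproblem may be irrelevant to the path $x^k$, so we do not delete it for that reason. Step 4 finds a point at which some bound is nearly active but none is active. Such a point lies on $x^k$, and so Theorem 1 limits the deletions. The accuracy (9) is the same at every level of the recursion.

To measure progress, let $h(w)$ be the least integer $h\ge0$ with $(3/4)^hw\le\rho$, and put

$$H(B)=\sum_{i=1}^n h(w_i).$$

Write $m(B)$ for the number $m$ of Step 0. Both $m$ and $H$ are monotone under inclusion of boxes. An *attempt* is one execution of Step 2, together with everything that follows until the call returns or reaches Step 2 again.

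**Theorem 2.** *Algorithm 3.1 terminates with probability one and returns an answer for $B$. Moreover,*

(i) *Step 1 makes at most $\beta$ calls, each on a box $B'$ with $m(B')=m-1$;*

(ii) *an attempt makes one call on a box $B'$ with $m(B')=m-1$, and at most $4n\beta$ further calls, each on a box $C$ with $H(C)\le H(B)-\Delta$;*

(iii) *an attempt ends by returning an answer whenever its index $k$ is not dominant in $W$.*

*Proof.* The boxes in Steps 1 and 2 have $k$th width at most $\rho$. For them, $m$ decreases by one and $H$ decreases. In $C(s)$, each index $j$ that occurs in $E$ has width at most $3w_j/4$. There are at least $\Delta$ such indices, all in $W$, so $H(C(s))\le H(B)-\Delta$.

We may therefore use induction on $H(B)$. The case $H(B)=0$ is Step 0. Assume that all recursive calls terminate with probability one and satisfy (9).

*Step 1.* Let $x^*=\operatorname{sol}(B)$, and let $z$ be the exact solution on the slab around $t$. If $|y_k-t|\le\rho/4$, then $|z_k-t|<\rho/2$. By Lemma 3(iv), $z=x^*$, so $y$ is an answer for $B$.

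Suppose instead that $y_k>t+\rho/4$. Then $z_k>t$, and by Lemma 3(iv), $z$ solves the problem on $\{x\in B:x_k\le t+\rho/2\}$. If $x^*_k\le t$, Lemma 3(iii) would give $z=x^*$, which is impossible. Hence $x^*_k>t$. The case $y_k<t-\rho/4$ is symmetric, so $I$ always contains $x_k^*$.

At the $i$th call we therefore have $|x^*_k-t|\le2^{-i}R$. Once this is at most $\rho/8$, Lemma 3(iii) gives $z=x^*$, and then $|y_k-t|\le5\rho/32<\rho/4$. This proves (i).

*Steps 2–4.* Since $w_j>\rho$ for $j\in W$, the functions $\psi_{j\sigma}$ and $\psi$ are $(1/\rho)$-Lipschitz. Their values at an answer and at the corresponding exact solution thus differ by at most $1/32$. Since $3/16+1/32<1/4$, Lemma 3(iv) shows that, for any answer $y$ for $C(s)$,

$$\psi(y)\le3/16\quad\Longrightarrow\quad\operatorname{sol}(C(s))=x^k(s). \tag{10}$$

In particular, a point returned in Step 3 is an answer for $B$.

The set $E$ only shrinks during an attempt. By its initial definition, $\psi(x^k(0))\le3/32$ throughout the attempt. Hence $x^k(0)\in C(0)$, and $\operatorname{sol}(C(0))=x^k(0)$. Step 4 is entered only after the test in Step 3 has failed. Consequently, the inequalities

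$$\psi(\operatorname{sol}(C(s_0)))\le3/32,\qquad\psi(\operatorname{sol}(C(s_1)))>5/32$$

hold at the start of Step 4, and its updates preserve them. By Lemma 3(ii), they imply

$$s_1-s_0>\rho/(16\Gamma).$$

After $i$ updates, $s_1-s_0\le2^{-i-1}R$, so $i+1\le\beta$. Thus Step 4 deletes a pair within $\beta$ calls. Initially $|E|<2n$, so Steps 3 and 4 make at most $2n(\beta+1)\le4n\beta$ calls in one attempt. This proves (ii).

For (iii), let $j\in W\setminus\{k\}$. We claim that, at every stage of the attempt,

$$(j,\sigma)\notin E\quad\Longrightarrow\quad\psi_{j\sigma}(x^k(s))>0\ \text{ for some }s. \tag{11}$$

If the pair was omitted in Step 2, then $\psi_{j\sigma}(x^k(0))>1/16-1/32$. If it was deleted in Step 4, then (10) applies at that value of $s$, and again $\psi_{j\sigma}(x^k(s))>1/16-1/32$.

By (11), every $j\in W\setminus\{k\}$ that does not occur in $E$ satisfies $k\to j$. An attempt is abandoned only when at most $\Delta-1$ indices occur in $E$, and then $k$ is dominant. This proves (iii).

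Finally, by Corollary 1, each attempt succeeds with conditional probability at least $1-2\Delta/m>1/2$. Hence the call terminates with probability one. ∎

## 4 Complexity analysis

We first count the calls of the local solver. No differentiability of $F$ is needed for this.

**Theorem 3.** *Let $F$ be a Lipschitz $P_0$ function on $\Omega$, and let $G$ be given by (4). Put*

$$\Delta=\left\lceil\sqrt{n\,\lceil\log_{4/3}(R/\rho)\rceil}\,\right\rceil.$$

*For any local solver, Algorithm 3.1 finds a point within $\rho/32$ of $\operatorname{sol}(\Omega)$. The expected number of calls of the local solver is at most*

$$(9n^4\beta^5)^{\Delta}, \tag{12}$$

*where $\beta=\lceil n\log(2M/\theta)+\log(16R/\rho)\rceil$.*

*Proof.* Put $\kappa=8n\beta$. For integers $0\le m\le n$ and $d\ge0$, define

$$a_m=\prod_{4\Delta<i\le m}\frac{i}{i-2\Delta},\qquad T(m,d)=\beta^{4\Delta}a_m(1+\kappa m)^d,$$

where an empty product equals 1. The function $T$ is nondecreasing in both arguments. We show by induction on $H(B)$ that the expected number of local calls in Solve($B$) is at most $T(m,d)$, where $m=m(B)$ and $d=\lfloor H(B)/\Delta\rfloor$.

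If $m\le4\Delta$, repeated use of Theorem 2(i) gives at most $\beta^m\le T(m,d)$ local calls.

Now let $m>4\Delta$. Then $H(B)\ge m$, so $d\ge1$. By Theorem 2(ii) and the induction hypothesis, the expected cost of an attempt, conditional on everything before it, is at most

$$T(m-1,d)+4n\beta\,T(m,d-1).$$

By Theorem 2(iii) and Corollary 1, the $i$th attempt takes place with probability at most $(2\Delta/m)^{i-1}$. Summing over $i$, and using $m/(m-2\Delta)<2$, we bound the expected cost by

$$\begin{aligned}
\frac{m}{m-2\Delta}\big[T(m-1,d)+4n\beta\,T(m,d-1)\big]
&\le\beta^{4\Delta}a_m\big[(1+\kappa(m-1))^d+\kappa(1+\kappa m)^{d-1}\big]\\
&\le T(m,d).
\end{aligned}$$

This completes the induction.

If $n>4\Delta$, then $a_n=\binom n{2\Delta}\big/\binom{4\Delta}{2\Delta}$. So $a_n\le n^{2\Delta}$ in all cases. Since $H(\Omega)\le\Delta^2$, the expected cost for $\Omega$ is at most

$$T(n,\Delta)\le\big(\beta^4n^2(1+8n^2\beta)\big)^\Delta,$$

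and (12) follows. ∎

If $M$, $1/\theta$ and $R/\rho$ are polynomial in $n$, then (12) is $\exp(O(\sqrt n\,\log^{3/2}n))$.

We next build a local solver from function values.

**Assumption 1.** *There are an integer $p$ with $2\le p\le n$ and a number $K\ge1$ such that $F$ is of class $C^p$ on $\Omega$, and*

$$|\partial^\alpha F_i(x)|\le K^{|\alpha|}\qquad\text{for all }i,\ \text{all }x\in\Omega,\ \text{and }|\alpha|\in\{1,p\}.$$

Note: Suppose that $|\partial^\alpha F_i|\le C^{|\alpha|}(\alpha!)^s$ on $\Omega$ for all $\alpha\ne0$, with $C,s\ge1$. Then Assumption 1 holds for every $2\le p\le n$, with $K=Cn^s$. This covers analytic functions ($s=1$) and the Gevrey classes ($s>1$), which contain bump functions.

Under Assumption 1, $F$ is $nK$-Lipschitz, and we take $M=4nK$.

**Lemma 4.** *Suppose that Assumption 1 holds and that*

$$\rho\le(160\,\Gamma)^{-1/(p-1)}(3n^3K)^{-2}. \tag{13}$$

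*Then there is a local solver that uses at most $(n+1)^{p-1}$ values of $F$ per call. There is also one that uses only the derivatives of $F$ of orders $0,\dots,p-1$ at a single point.*

*Proof.* Let $B$ have widths at most $\rho$. Choose a cube $Q=a+[0,\rho]^n$ with $B\subset Q\subset\Omega$. Let $P^0$ be the Taylor polynomial of $F$ at $a$ of degree $p-1$. On $Q$,

$$\|F(x)-P^0(x)\|\le(nK\rho)^p. \tag{14}$$

Put $\tau=\rho/p$, and let $D^\alpha$ denote mixed forward differences with step $\tau$. Consider the Newton interpolation operator

$$(\mathcal If)(a+\tau z)=\sum_{|\alpha|<p}(D^\alpha f)(a)\prod_{i=1}^n\binom{z_i}{\alpha_i}.$$

It reproduces polynomials of total degree less than $p$. It uses only the points $a+\tau\alpha\in Q$ with $|\alpha|<p$, and there are at most $(n+1)^{p-1}$ of them.

For $z\in[0,p]^n$, the product of binomial coefficients is at most $p^{|\alpha|}$ in absolute value. Also $|D^\alpha f(a)|\le2^{|\alpha|}\sup_Q|f|$. Thus the norm of $\mathcal I$ on $C(Q)$ is at most $(2p(n+1))^{p-1}\le(3n^2)^{p-1}$.

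Let $P$ be either $\mathcal IF$ or $P^0$. By (14) and the identity $F-\mathcal IF=(F-P^0)-\mathcal I(F-P^0)$, in both cases

$$\|F(x)-P(x)\|\le\delta:=(3n^3K\rho)^p\qquad(x\in Q).$$

Define $\hat r_B$ by (4) and (6) with $P$ in place of $F$. It is continuous, it can be evaluated without further access to $F$, and $\|\hat r_B-r_B\|\le2\delta$ on $B$. In particular, $\|\hat r_B(\operatorname{sol}(B))\|\le2\delta$. A search over successively finer grids therefore finds $y\in B$ with $\|\hat r_B(y)\|\le3\delta$.

By Lemma 3(i), (13) and $2(p-1)\ge p$,

$$\|y-\operatorname{sol}(B)\|\le5\Gamma\delta=5\Gamma(3n^3K)^p\rho^{p-1}\cdot\rho\le\rho/32. \qquad ∎$$

We can now prove the main result.

**Theorem 4.** *Let $F$ be a $P_0$ function on $\Omega$ that satisfies Assumption 1, and let $G$ be given by (4). For $0<\eta<1$, put $L=\log(nKR/(\theta\eta))$. A randomized algorithm finds, with probability one, a point $y\in\Omega$ with $\|y-\operatorname{sol}(\Omega)\|\le\eta$, and*

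(i) *the expected number of values of $F$ that it uses is $(nL)^{O(n\sqrt{L/p}+p)}$;*

(ii) *if $L\le n$ and $p=\lceil n^{2/3}L^{1/3}\rceil$, this number is $n^{O(n^{2/3}L^{1/3})}$;*

(iii) *if an evaluation returns all derivatives of order less than $p$, then $(nL)^{O(n\sqrt{L/p})}$ evaluations suffice in expectation.*

*The implied constants are absolute.*

*Proof.* Take

$$\rho=\eta\,(160\,\Gamma)^{-1/(p-1)}(3n^3K)^{-2},$$

and run Algorithm 3.1 with the value of $\Delta$ from Theorem 3 and a local solver from Lemma 4. The output is within $\rho/32\le\eta$ of $\operatorname{sol}(\Omega)$.

We have $\log\Gamma=n\log(8nK/\theta)=O(nL)$. Since $2\le p\le n$,

$$\log(R/\rho)=O(nL/p),\qquad\beta=O(nL),\qquad\Delta=O\big(n\sqrt{L/p}\big).$$

By Theorem 3, the expected number of local calls is $(nL)^{O(n\sqrt{L/p})}$. This proves (iii). Multiplying by $(n+1)^{p-1}$ gives (i), and (ii) follows by substitution. ∎

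We apply the theorem to problems (2) and (1).

**Corollary 2.** *Let $F$ be a $P_0$ function on $\Omega=[0,1]^n$ that satisfies Assumption 1. Let $0<\varepsilon<1$ and $L=\log(nK/\varepsilon)$. A point $y\in\Omega$ with*

$$\|y-\Pi_\Omega(y-F(y))\|\le\varepsilon \tag{15}$$

*can be found with an expected number of values of $F$ bounded by (3).*

*Proof.* Take $g(a,b)=b+\theta a$ with $\theta=\varepsilon/2$, and take $\eta=\varepsilon/(2nK)$. By the median formula, the residual in (15) is $nK$-Lipschitz, and it is at most $\theta$ at $\operatorname{sol}(\Omega)$. Apply Theorem 4(i). ∎

For example, let $K$ and $1/\varepsilon$ be polynomial in $n$. Then (3) is $2^{o(n)}$ already for $p=\lceil\log^4n\rceil$, and it is $\exp(\tilde O(n^{2/3}))$ for $p=\lceil n^{2/3}\rceil$.

For a continuous $P_0$ function on $\mathbb R^n$ and $0<\mu<1$, the system $\phi(\mu,x_i,F_i(x))=0$, $i=1,\dots,n$, has a unique solution $x(\mu)$ [1, Theorem 1]. These points form the smooth path of NCP(F).

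**Corollary 3.** *Let $F$ be a continuous $P_0$ function on $\mathbb R^n$, let $0<\mu\le1/2$, and let $0<\eta<1$. Suppose that $\|x(\mu)\|\le R_0$ for a given $R_0\ge1$, and that Assumption 1 holds on $\Omega=[-R_0,R_0]^n$. Put $L=\log(nKR_0/(\mu\eta))$. A point $y$ with $\|y-x(\mu)\|\le\eta$ and*

$$\|\min\{y,F(y)\}\|\le\mu+\mu^2\|x(\mu)-F(x(\mu))\|+nK\eta$$

*can be found with an expected number of values of $F$ bounded by (3).*

*Proof.* By Lemma 1(i), we may take $g=\phi(\mu,\cdot,\cdot)$ and $\theta=\mu^2/2$. Since $G(x(\mu))=0$ and $x(\mu)\in\Omega$, we have $\operatorname{sol}(\Omega)=x(\mu)$. Apply Theorem 4(i). The residual estimate follows from Lemma 1(ii) and the Lipschitz bound for $F$. ∎

We finally show that smoothness alone does not account for these bounds. We use the following result of Babichenko [12], a randomized version of the lower bound in [11].

**Lemma 5.** [12] *There are constants $\lambda,c>0$ and $\varepsilon_0\in(0,1)$ such that the following holds for all large $n$. Suppose that a randomized algorithm, for every $\lambda$-Lipschitz map $f:[0,1]^n\to[0,1]^n$, finds a point with $\|x-f(x)\|\le\varepsilon_0$ with probability at least $1/2$. Then it uses at least $2^{cn}$ values of $f$ in the worst case.*

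**Theorem 5.** *There are a constant $\varepsilon>0$ and numbers $K=O(n^2)$ with the following property. Consider the maps $F:[0,1]^n\to\mathbb R^n$, not necessarily $P_0$, that satisfy Assumption 1 with this $K$ for every $2\le p\le n$. Any randomized algorithm that achieves (15) for all of them uses $2^{\Omega(n)}$ values of $F$ in expectation on some instance.*

*Proof.* Let $f$ be as in Lemma 5, and extend it to $\mathbb R^n$ by composing with the projection onto the cube. Fix a constant $\tau\le\min\{1,\varepsilon_0/(4\lambda)\}$. The hat functions of the Kuhn triangulation with vertex set $\tau\mathbb Z^n$ are

$$\omega_v(x)=\Big(1-\tau^{-1}\max_i(x_i-v_i)^+-\tau^{-1}\max_i(v_i-x_i)^+\Big)^+.$$

They sum to one and are $(2/\tau)$-Lipschitz. At most $n+1$ of them are nonzero at any point $x$, and the corresponding vertices satisfy $\|x-v\|<\tau$.

Put $\gamma=\varepsilon_0/(8(n+1))$ and $r=\gamma\tau/(2(n+1))$. Let $\chi$ be a product probability density on $\mathbb R^n$ in which each factor is the convolution of $n$ uniform densities on $[-r,r]$ with one smooth density supported there. Then $\chi$ is supported in $\{\|z\|\le\gamma\tau/2\}$. Placing each derivative on a different uniform density shows that $\int|\partial^\alpha\chi|\le r^{-|\alpha|}$ for $|\alpha|\le n$.

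Define

$$\tilde\omega_v=(\omega_v-\gamma)^+*\chi,\qquad\tilde f=\sum_v\tilde\omega_vf(v),\qquad F(x)=x-\tilde f(x).$$

The Lipschitz bound for $\omega_v$ gives $(\omega_v-2\gamma)^+\le\tilde\omega_v\le\omega_v$. Hence $\tilde f$ maps into $[0,1]^n$, each of its values is determined by at most $n+1$ values of $f$, and

$$\|\tilde f(x)-f(x)\|\le\lambda\tau+2\gamma(n+1)\le\varepsilon_0/2.$$

Each component of $\tilde f$ is the convolution of $\chi$ with a function bounded by one. So Assumption 1 holds for every $2\le p\le n$, with $K=2/r=O(n^2)$.

The residual in (15) equals $\|y-\tilde f(y)\|$. Thus (15) with $\varepsilon=\varepsilon_0/2$ implies $\|y-f(y)\|\le\varepsilon_0$. Suppose that an algorithm uses at most $N$ values of $F$ in expectation on every instance. If it is stopped after $2N$ values, it still succeeds with probability at least $1/2$. Lemma 5 now gives $2N(n+1)\ge2^{cn}$. ∎

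**Remark:** Two questions remain open here. Theorem 4 is subexponential only when the order $p$ grows with $n$, so it does not settle the case in which $F'$ is merely Lipschitz. Also, we have not bounded the running time of the search in Lemma 4. Outside the local solver, Algorithm 3.1 performs polynomially many arithmetic operations per recursive call. Theorem 3 thus reduces both questions to the construction of a better local solver.

## References

[1] C. Wu and Y. Zhao, One-step smoothing inexact Newton method for nonlinear complementarity problem with a $P_0$ function, *Bull. Belg. Math. Soc. Simon Stevin*, 2012, 19.

[2] L. Qi, D. Sun and G. Zhou, A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities, *Math. Programming*, 2000, 87: 1–35.

[3] M.S. Gowda and M.A. Tawhid, Existence and limiting behavior of trajectories associated with $P_0$-equations, *Comput. Optim. Appl.*, 1999, 12: 229–251.

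[4] F. Facchinei and C. Kanzow, Beyond monotonicity in regularization methods for nonlinear complementarity problems, *SIAM J. Control Optim.*, 1999, 37: 1150–1161.

[5] Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming, arXiv:2604.04376, 2026.

[6] M. Kojima, N. Megiddo, T. Noma and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Lecture Notes in Computer Science 538, Springer, 1991.

[7] M. E.-Nagy and L.A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

[8] H. Ma, L.A. Végh and A. Vladu, Newton steps are faster for linear complementarity problems, arXiv:2611.07815, 2026.

[9] S. Shellman and K. Sikorski, A recursive algorithm for the infinity-norm fixed point problem, *J. Complexity*, 2003, 19: 799–834.

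[10] J. Fearnley, S. Gordon, R. Mehta and R. Savani, Unique end of potential line, *J. Comput. System Sci.*, 2020, 114: 1–35.

[11] M.D. Hirsch, C.H. Papadimitriou and S.A. Vavasis, Exponential lower bounds for finding Brouwer fixed points, *J. Complexity*, 1989, 5: 379–416.

[12] Y. Babichenko, Query complexity of approximate Nash equilibria, *J. ACM*, 2016, 63: Article 36.

[13] X. Chen, Y. Li and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, *Proc. 56th ACM Symposium on Theory of Computing*, 2024.

[14] G. Kalai, A subexponential randomized simplex algorithm, *Proc. 24th ACM Symposium on Theory of Computing*, 1992: 475–482.

[15] J. Matoušek, M. Sharir and E. Welzl, A subexponential bound for linear programming, *Algorithmica*, 1996, 16: 498–516.

[16] B. Gärtner, The Random-Facet simplex algorithm on combinatorial cubes, *Random Structures Algorithms*, 2002, 20: 353–381.

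[17] A. Stickney and L. Watson, Digraph models of Bard-type algorithms for the linear complementarity problem, *Math. Oper. Res.*, 1978, 3: 322–333.

[18] T. Szabó and E. Welzl, Unique sink orientations of cubes, *Proc. 42nd IEEE Symposium on Foundations of Computer Science*, 2001: 547–555.
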